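# On the approximability of covering trees with node costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *Maximum Covering Tree* (MaxCT) problem the nodes of an undirected $n$-node graph have costs and profits, and we want a most profitable subtree whose cost is within a budget. Kortsarz and Nutov placed its approximability between $\Omega(\log\log n)$ and $O(\log n)$, and asked whether the lower bound can be raised to $\Omega(\log n)$. We determine how far both bounds can be moved, including the leading constant. Fix $\gamma>0$. Unless NP has randomized quasi-polynomial time algorithms, MaxCT admits no ratio $(1-\gamma)\ln\ln n$. For large $n$, a randomized polynomial time algorithm attains the ratio $(1+\gamma)\ln\ln n$ without exceeding the budget.

In the *Minimum Latency Covering Tree* (MLCT) problem a tree is grown from a root, costs are repair times, and we minimize the profit-weighted waiting time. We prove the same lower bound under the same assumption, and give a randomized algorithm with ratio $(e+\gamma)\ln\ln n$ for large $n$.

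The method also gives an unconditional threshold. If $k/\ln\ln n\to\infty$, every $k$-connected graph with node weights has a subtree whose leaves carry almost all the weight. If $k/\ln\ln n\to0$, there are $k$-connected graphs in which the leaves of every subtree carry almost none of it.

**Key-words:** Node costs, Covering tree, Minimum latency, Randomized rounding, Hardness of approximation.

## 1 Introduction

When a network is built or repaired with limited resources, one must decide which customers to connect, and in what order. If the costs lie on the edges, the basic problems of this kind have constant approximation ratios. Costs on the nodes are harder to handle, since one expensive node may serve many customers. Connecting *all* the customers then contains Set-Cover, and a logarithmic ratio is unavoidable [14].

The situation is less clear when some customers may be left out. Set-Cover alone then gives only constant hardness, while the published algorithms still lose a factor of $\log n$. Kortsarz and Nutov [17] showed that nesting Set-Cover instances gives a lower bound of order $\log\log n$. We find the exact strength of their construction, and show that no construction is stronger.

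### 1.1 Problems considered

Graphs are undirected, $n=|V|$, and all costs, profits and weights are nonnegative. The cost or profit of a subgraph is the sum over its nodes.

**Maximum Covering Tree (MaxCT)**
*Instance:* A graph $G=(V,E)$ with node costs $c$, node profits $p$, and a budget $C$.
*Objective:* Among the subtrees of cost at most $C$, find one of largest profit.

**Minimum Latency Covering Tree (MLCT)**
*Instance:* A connected graph $G=(V,E)$ with node costs $c$, node profits $p$, and a root $r$ with $c(r)=0$.
*Objective:* Find an order $v_1=r,v_2,\dots,v_n$ of $V$, in which every prefix induces a connected subgraph, that minimizes $\sum_i p(v_i)\cdot c(\{v_1,\dots,v_i\})$.

We also ask what fraction of the node weight of a $k$-connected graph can be placed on the leaves of a subtree. Connectivity always means node-connectivity.

A *randomized $\rho$-approximation algorithm* runs in polynomial time and returns a feasible solution that is within a factor $\rho$ of the optimum with probability at least $1/2$.

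### 1.2 Relations between the problems considered

Every prefix of an MLCT solution spans a covering tree, so MLCT deals with all budgets at once. In the question on leaves, the inner nodes form a light tree that dominates most of the weight, and $k$-connectivity supplies a fractional tree that uses $1/k$ of each node. Our three positive results follow from one theorem on rounding fractional trees. Our three negative results use the nesting idea of [17].

### 1.3 Related work

Guha et al. [13] introduced MaxCT as a model of recovery from a power outage. Moss and Rabani [19] obtained the ratio $O(\log n)$ with twice the budget; a flaw in their prize-collecting subroutine was repaired in [16]. The ratio $O(\log n)$ within the budget appears in [17] and in Bateni, Hajiaghayi and Liaghat [1]. To our knowledge this ratio and the $\Omega(\log\log n)$ hardness of [17] are the best published bounds.

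The edge-cost version of MLCT is called *expanding search* and has a constant ratio; see [12]. With node costs, an $O(\log n)$ ratio follows by standard arguments from the algorithms above. The problem contains Min-Sum Set-Cover, so ratios below 4 are NP-hard [6].

For unit weights, a connected graph of minimum degree $k$ has a spanning tree with $(1-O(\log k/k))n$ leaves [15]. For arbitrary weights, the fractional packing theorem of Censor-Hillel, Ghaffari and Kuhn [3] puts almost all the weight on the leaves once the connectivity is much larger than $\log n$. Maximizing the weight of the leaves of a subtree is studied in [7].

### 1.4 Our results

Throughout, $0<\gamma<1$ is an arbitrary constant.

**Theorem 1.1** *Assume* $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$. *Then neither* MaxCT *nor* MLCT *admits a randomized $(1-\gamma)\ln\ln n$-approximation algorithm. For* MaxCT *this remains so if the returned tree $T$ may exceed the budget, but must satisfy*
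$$p(T)\ \ge\ \max\{1,\,c(T)/C\}\cdot\frac{\mathsf{opt}}{(1-\gamma)\ln\ln n}.$$

Our main result is that this lower bound is exact for MaxCT.

**Theorem 1.2** *For $n\ge n_0(\gamma)$,* MaxCT *admits a randomized $(1+\gamma)\ln\ln n$-approximation algorithm.*

In particular, the $\Omega(\log n)$ hardness asked about in [17, Open problem 3] does not hold against randomized algorithms. For MLCT we determine the order of growth and leave a gap of $e$ in the constant.

**Theorem 1.3** *For $n\ge n_0(\gamma)$,* MLCT *admits a randomized $(e+\gamma)\ln\ln n$-approximation algorithm.*

The last result needs no complexity assumption.

**Theorem 1.4** *Let $k=k(n)\ge1$ and $n\to\infty$.*

(i) *If $k/\ln\ln n\to\infty$, then every $k$-connected $n$-node graph with node weights $w$ has a subtree whose leaves weigh $(1-o(1))\,w(V)$.*

(ii) *If $k/\ln\ln n\to0$, then there are $k$-connected $n$-node graphs with $w(V)=1$ in which the leaves of every subtree weigh $o(1)$.*

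## 2 Rounding a fractional tree

Let $r$ be a root with $c(r)=0$. The cost of a path or walk includes its ends, and counts repeated nodes repeatedly.

**Definition 2.1** A *fractional tree* is a pair $x,y\in[0,1]^V$ with $x_r=y_r=1$ such that every $v\ne r$ can send $y_v$ flow units to $r$, with at most $x_u$ of these units using any node $u$ (including $u=v$). Its cost is $c(x)=\sum_u c(u)x_u$.

**Theorem 2.1** *Let $G$ have at most $n$ nodes, where $n\ge n_0(\gamma)$, and let $B>0$. Let $(x,y)$ be a fractional tree with $c(x)\le B$, such that every $v$ with $y_v>0$ has a path to $r$ of cost at most $B$. In polynomial time one can sample a tree $T\ni r$ such that*
$$\mathbb E\,c(T)\le(1+\gamma)B\ln\ln n,\qquad \Pr[v\in T]\ge(1-\gamma)y_v\quad\text{whenever } y_v\ge n^{-2}.$$

We decompose $x$ into chains and spiders, and let every terminal walk towards $r$ through randomly chosen pieces. Only steps through the center of a spider lose anything against $y$, and a walk makes $O(\log n)$ such steps on average. It is therefore enough to oversample the centers by about $\ln\ln n$. Almost all the cost of $T$ comes from these centers.

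Fix a rational $\varepsilon\le1/20$, small in terms of $\gamma$. In this section $O(\cdot)$ hides factors that depend on $\varepsilon$.

### 2.1 Terminals and their order

Raise the cost of every node other than $r$ by $\varepsilon B/n$. The assumptions now hold with $B_1=(1+\varepsilon)B$ in place of $B$.

To each $v\ne r$ with $y_v\ge n^{-2}$ attach a new leaf $t$ of cost 0, with $x_t=1$. Let $y_t$ be $y_v$ rounded down to the form $(1+\varepsilon)^{-j}$, with $j$ an integer. We call $t$ a *terminal* of *class* $j(t)=j$. The root is also a terminal, of class 0. For terminals $s,t$ let $d(s,t)$ be the least cost of an $st$-path. Since terminals cost nothing, $d$ is a metric.

Order the terminals with $r$ first, and then by increasing class. Inside a class use the farthest-first rule [11]: the next terminal is one that is farthest from the set of *all* terminals already listed. Let $\rho_t$ be the distance from $t$ to the terminals before it, and let $\rho_r=\infty$. Define the *depth* of a terminal by
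$$\varphi(r)=0,\qquad \varphi(t)=1+j(t)+\log_2(B_1/\rho_t)\quad(t\ne r).$$

**Fact 2.2**

(i) *For $t\neq r$ we have $1\le\varphi(t)=O(\log n)$.*

(ii) *Inside a class, $\varphi$ is non-decreasing along the order.*

(iii) *If $\rho_s<\lambda$, then some earlier terminal $s'$ with $d(s,s')<\lambda$ has $j(s')<j(s)$ or $\rho_{s'}\ge\lambda$.*

**Proof:** Part (i) holds since $\varepsilon B/n\le\rho_t\le B_1$ and $j(t)=O(\log n)$. Part (ii) holds since the farthest-first rule makes $\rho$ non-increasing inside a class. For (iii), let $t$ be the first terminal in the class of $s$ with $\rho_t<\lambda$. When $t$ was chosen, $s$ was within distance $\rho_t$ of a terminal listed before $t$. Take that terminal as $s'$. □

### 2.2 Chains and spiders

Put $\theta=\varepsilon^2/36$. Let $\mathsf{leg}(t,v)$ be the least cost of a $tv$-path, not counting $v$. We use two kinds of *pieces*. The second is a short-legged version of the spiders of Klein and Ravi [14].

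- A *chain* $K$ is a sequence $t_0,\dots,t_m$ of distinct terminals, $m\ge1$. Its size is $\sum_i d(t_{i-1},t_i)$, and its price is $\theta$ times its size.
- A *spider* $K$ consists of a *center* $v$ and at least two terminals $t$, each with $\mathsf{leg}(t,v)\le\varepsilon c(v)$. Its size is $c(v)+\sum_t\mathsf{leg}(t,v)$, and its price is $c(v)+\theta\sum_t\mathsf{leg}(t,v)$.

The terminals of $K$ lie in a connected subgraph of cost at most $\mathsf{size}(K)\le\mathsf{price}(K)/\theta$. The earliest of them is the *head* $\mathsf{hd}(K)$, and $K$ *covers* the others.

**Lemma 2.3** *In polynomial time one can find pieces $K$ and values $z_K\ge0$ such that*
$$\sum_{K\text{ covers }t}z_K\ge y_t\quad\text{for all terminals }t\ne r,\qquad\sum_K z_K\,\mathsf{price}(K)\le(1+4\varepsilon)B_1 .$$

The proof is by duality. Given values $\pi_t\ge0$ on the terminals $t\ne r$, call a piece *violated* if the total value of the terminals it covers exceeds its price.

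**Lemma 2.4** *If $\sum_t\pi_ty_t>(1+3\varepsilon)B_1$, then a violated piece can be found in polynomial time.*

**Proof:** We grow regions around the terminals, in the spirit of the moats of [10] and the disks of [1]. We stop as soon as a violated piece appears. If none appears, we shall bound $\sum_t\pi_ty_t$.

Maintain a set $Z$ of painted nodes, initially empty. Process the terminals with $\pi_t>0$ by non-decreasing $\pi_t$. When $t$ is processed, the *residual cost* of a node is 0 if it is painted, and its cost otherwise. A node $v$ is a *wall for $t$* if $c(v)>\pi_t/\varepsilon$.

Let $A_t$ be the set of nodes $v$ that have a $tv$-path $P$ with no wall for $t$, such that $P-v$ has residual cost less than $\pi_t/\varepsilon$. This set is connected and contains $t$. Put $N_t=A_t\setminus Z$, add $A_t$ to $Z$, and let $X_t$ be the component of $G[Z]$ that now contains $t$. The sets $N_t$ are pairwise disjoint. At any time, every component of $G[Z]$ equals $X_s$ for some processed $s$.

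*Step 1: regions have small radius.* We maintain the following invariant.
$$\text{Every } v\in X_t\text{ has a path to } t\text{ of cost at most }4\pi_t/\varepsilon.\tag{1}$$

Call the components of $G[Z]$ just before processing $t$ *old*. A node $v\in X_t$ lies in $A_t$, or in an old component that meets $A_t$ or is adjacent to it. So there is a $tv$-path of residual cost less than $2\pi_t/\varepsilon$. Follow this path. On meeting an old component $X_s$, go to $s$, and from there to the last node of the path in $X_s$. By (1) for $s$, this detour costs at most $8\pi_s/\varepsilon$.

We obtain a walk from $t$ to $v$ through distinct terminals $s_1,\dots,s_m$ that were processed before $t$. Its cost is at most $(2\pi_t+8W)/\varepsilon$, where $W=\sum_i\pi_{s_i}$. If $W\le\pi_t/4$, this proves (1) for $v$. Otherwise the chain $t,s_1,\dots,s_m$ has price at most $16\theta W/\varepsilon<W$. Its head has value at most $\pi_t$, so it covers value at least $W$ and is violated.

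If $r\in X_t$, then by (1) the chain $t,r$ is violated. So we may assume that $r\notin A_t$ for all $t$.

*Step 2: walls are not overloaded.* For a node $v$, let $S_v$ be the set of processed terminals $t$ such that $v$ is a wall for $t$ and is adjacent to $A_t$. For $t\in S_v$ we have $\pi_t<\varepsilon c(v)$, and by (1),
$$\mathsf{leg}(t,v)\le4\pi_t/\varepsilon<4c(v).$$

Call $t\in S_v$ *big* if $\pi_t>\varepsilon^2c(v)/4$. Two big terminals form a chain of price less than $9\theta c(v)=\varepsilon^2c(v)/4$, which is violated. So assume that at most one is big.

Let $Q$ be the set of the other terminals of $S_v$. Their legs cost at most $\varepsilon c(v)$. If $\pi(Q)>(1+\varepsilon)c(v)$, then $|Q|\ge2$, and $v,Q$ form a spider. Its price is at most $c(v)+\varepsilon\pi(Q)/9$, and it covers value at least $\pi(Q)-\varepsilon^2c(v)/4$. It is violated, since $(1-\varepsilon/9)(1+\varepsilon)>1+\varepsilon^2/4$. Hence we may assume that
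$$\pi(S_v)\le(1+2\varepsilon)c(v)\quad\text{for all }v.\tag{2}$$

*Step 3: the bound.* For a processed $t$, define $\ell_t(v)=\varepsilon c(v)$ if $v\in N_t$, $\ell_t(v)=\pi_t$ if $t\in S_v$, and $\ell_t(v)=0$ otherwise.

Consider a $tr$-path and its first node $v$ outside $A_t$. If $v$ is a wall for $t$, then $\ell_t(v)=\pi_t$. If not, the part of the path before $v$ had residual cost at least $\pi_t/\varepsilon$, and its unpainted nodes belong to $N_t$. In both cases the path has $\ell_t$-length at least $\pi_t$.

The flow from $t$ therefore gives $\pi_ty_t\le\sum_v\ell_t(v)x_v$. Summing over $t$, and using (2) and the disjointness of the sets $N_t$, we get $\sum_t\pi_ty_t\le(1+3\varepsilon)c(x)$. This contradicts the assumption. □

**Proof of Lemma 2.3:** As in [2], run the ellipsoid method on the system
$$\pi\ge0,\qquad\sum_t\pi_ty_t\ge(1+4\varepsilon)B_1,\qquad\text{no piece is violated}.$$
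By Lemma 2.4 every point can be separated. The method thus ends with polynomially many pieces whose constraints already make the system infeasible. By LP duality, the covering LP restricted to these pieces is feasible and has value less than $(1+4\varepsilon)B_1$. Solve this LP. □

From now on we consider only these pieces. The *mass* of a set of pieces is the sum of their values $z_K$.

### 2.3 The random choices

A head need not have smaller depth than the terminals that its piece covers. The next lemma repairs this. Let $\rho(K)$ be the largest $\rho_t$ over the terminals $t$ covered by $K$.

**Lemma 2.5** *For every piece $K$ one can find a terminal $\mathsf{tg}(K)$, its* target, *that is not later than $\mathsf{hd}(K)$ and satisfies*
$$d(\mathsf{hd}(K),\mathsf{tg}(K))\le4\rho(K),\qquad\varphi(\mathsf{tg}(K))\le\varphi(t)-1\ \text{ for every }t\text{ covered by }K.$$

**Proof:** Start with $s=\mathsf{hd}(K)$ and $\lambda=2\rho(K)$. While $\rho_s<\lambda$, move to the terminal $s'$ of Fact 2.2(iii), and halve $\lambda$ if the class has changed. A move inside a class ends the process. So each value of $\lambda$ is used for at most one move, and the total distance is at most $4\rho(K)$.

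Let the target be the final terminal $s$. If $s=r$, the depth bound follows from Fact 2.2(i). Otherwise, suppose that the class changed $i$ times. Then $j(s)\le j(t)-i$ and $\rho_s\ge2^{1-i}\rho_t$, so $\varphi(s)\le\varphi(t)-1$. □

Call a cheapest path from the head to the target the *extension* of $K$. Since $\rho_t\le d(t,\mathsf{hd}(K))$ for every covered $t$, the extension costs at most $4\,\mathsf{size}(K)$. For a spider with center $v$ it costs at most $4(1+2\varepsilon)c(v)\le5c(v)$.

A piece that covers $t$ is *steep for $t$* if $j(\mathsf{tg}(K))<j(t)$, and *flat for $t$* otherwise. In the flat case $t$, the head and the target all have the same class. A terminal $t\ne r$ has

- *type 1* if its steep pieces have mass at least $\varepsilon y_t$;
- *type 2* if it does not have type 1, and its flat chains have mass at least $\varepsilon y_t$;
- *type 3* otherwise. Its flat spiders then have mass at least $(1-2\varepsilon)y_t$.

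Each terminal $t\ne r$ now either *stops*, or chooses an earlier terminal as its *successor* together with a connection to it.

Put $a=(1+4\varepsilon)\ln\ln n$. Every piece $K$ draws a uniform number $u_K\in[0,1]$. Every spider $K$ is *open* with probability $1-\exp(-az_K/y_{\mathsf{hd}(K)})$, and *extended* with probability $\varepsilon$. All these variables are independent, and they are shared by the terminals. Dividing by the value of a parent follows the rounding of Garg, Konjevod and Ravi [8].

When a terminal scans a list of pieces, it takes *later heads first*, with ties broken in a fixed way.

**Type 1.** Let $M_t\ge\varepsilon y_t$ be the mass of the steep pieces of $t$. For each of them put
$$q_{t,K}=\frac{z_K}{M_t}\cdot\frac{y_t}{y_{\mathsf{tg}(K)}},\qquad\text{so that}\qquad\sum_Kq_{t,K}\le\frac1{1+\varepsilon}.$$
The terminal scans these pieces and chooses the first $K$ with
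$$u_K\le\frac{q_{t,K}}{1-\sum_{K'\text{ scanned before }K}q_{t,K'}}.$$
Its successor is $\mathsf{tg}(K)$, reached through $K$ and its extension. If no piece is chosen, $t$ stops.

The piece $K$ is chosen with probability exactly $q_{t,K}$. The denominator above is at least $\varepsilon/2$, so a terminal of type 1 can choose $K$ only if
$$u_K\le\frac{2z_K}{\varepsilon^2\,y_{\mathsf{tg}(K)}}.\tag{3}$$

**Type 2.** These choices are deterministic. A family $\mathcal F$ of nonempty proper node subsets is *uncrossable* if for all $X,Y\in\mathcal F$, either $X\cap Y,X\cup Y\in\mathcal F$ or $X\setminus Y,Y\setminus X\in\mathcal F$.

**Theorem 2.6 ([20])** *Let $\mathcal F$ be an uncrossable family in a graph with nonnegative edge lengths. Suppose that the minimal members of $\mathcal F$ not crossed by a given edge set can be computed in polynomial time. Then an edge set crossing every member of $\mathcal F$, of length at most twice that of any fractional cover of $\mathcal F$, can be found in polynomial time.*

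Fix a class $j$, write $y=(1+\varepsilon)^{-j}$, and take the complete graph on this class with lengths $d$. Let $\mathcal F$ consist of the subsets whose earliest member has type 2. The earliest terminal of the class does not have type 2, so these subsets are proper.

The family is uncrossable. Indeed, if $X,Y\in\mathcal F$ then $X\cup Y\in\mathcal F$. If the earliest member of one of the two sets lies in the other, then also $X\cap Y\in\mathcal F$. Otherwise both differences are in $\mathcal F$. The minimal members not crossed by an edge set are those of its components that belong to $\mathcal F$.

Shortcut each chain $K$ whose head has class $j$ to a path on its terminals of class $j$. Add the value $z_K/(\varepsilon y)$ to each edge of this path. The result is a fractional cover of $\mathcal F$: if $t$ is the earliest member of $X\in\mathcal F$, then every flat chain of $t$ has its head outside $X$. So we obtain a forest $F_j$ with
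$$d(F_j)\le\frac{2}{\varepsilon y}\sum_{\text{chains }K:\ j(\mathsf{hd}(K))=j}z_K\,\mathsf{size}(K),\tag{4}$$
in which no component has an earliest member of type 2. The successor of a terminal of type 2 is the earliest member of its component, reached along $F_j$.

**Type 3.** Let $L_t=\sum_Kz_K\,\mathsf{leg}(t,v_K)$, summed over the spiders that cover $t$, where $v_K$ is the center of $K$. As in the filtering of [18], $t$ ignores the spiders in which its leg costs more than $L_t/(\varepsilon y_t)$. These have mass at most $\varepsilon y_t$.

The terminal scans its remaining flat spiders and chooses the first open one, say $K$. It connects to $\mathsf{hd}(K)$ through the center. If $K$ is extended, it continues along the extension and its successor is $\mathsf{tg}(K)$. Otherwise its successor is $\mathsf{hd}(K)$. If none of these spiders is open, $t$ stops. This has probability at most
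$$f=e^{-(1-3\varepsilon)a}=(\ln n)^{-(1+\varepsilon-12\varepsilon^2)}=o(1/\log n).\tag{5}$$

A terminal *survives* if following successors from it leads to $r$; the root always survives. Take the union of $r$ and the connections of the surviving terminals, and remove the leaves added in Section 2.1. Let $T$ be a spanning tree of the resulting connected graph.

### 2.4 Proof of Theorem 2.1

Let $\sigma_t$ be the probability that $t$ survives. The following independence property is the reason for the scanning order.

The survival of a terminal $s$ depends only on the variables of pieces whose heads are strictly earlier than $s$. Whether $t$ chooses $K$, and with which successor, depends only on pieces whose heads are not earlier than $\mathsf{hd}(K)$. Hence this choice, together with the variables of $K$, is independent of the survival of $\mathsf{hd}(K)$ and of $\mathsf{tg}(K)$.

**Claim 2.7** *Every terminal satisfies $y_t\,(1-f\varphi(t)/\varepsilon)\le\sigma_t\le y_t$.*

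**Proof:** We use induction along the order. For the root, $\sigma_r=y_r=1$.

If $t$ has type 1, then $\sigma_t=\sum_Kq_{t,K}\,\sigma_{\mathsf{tg}(K)}$ and $y_t=\sum_Kq_{t,K}\,y_{\mathsf{tg}(K)}$. Both bounds follow, because the targets have smaller depth than $t$.

If $t$ has type 2, its successor has the same values of $\sigma$ and $y$. By Fact 2.2(ii) its depth is not larger.

Let $t$ have type 3. All its possible successors are in its class, which gives the upper bound. Condition on $t$ choosing $K$. The head has depth at most $\varphi(t)$. The target has depth at most $\varphi(t)-1$, and is used with probability $\varepsilon$. So the conditional probability of survival is at least $y_t\xi$, where $\xi=1-f\varphi(t)/\varepsilon+f\le1$. Since $t$ stops with probability at most $f$, we get $\sigma_t\ge y_t(\xi-f)$. □

By (5) and Fact 2.2(i), $\sigma_t\ge(1-o(1))y_t$. If $t$ survives, then its neighbor $v$ is in $T$. This proves the bound on $\Pr[v\in T]$.

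We bound the expected cost in four parts, using $\sigma\le y$ and Lemma 2.3.

1. *Connections of type 1.* A piece $K$ and its extension are used in this way only if (3) holds and $\mathsf{tg}(K)$ survives. These events are independent. The contribution is at most $\sum_K(2z_K/\varepsilon^2)\cdot5\,\mathsf{size}(K)=O(B)$.

2. *Connections of type 2.* A component of $F_j$ is used only if its earliest member survives, which has probability at most $(1+\varepsilon)^{-j}$. Each chain appears in (4) for one class only, so the contribution is $O(B)$.

3. *The own legs of terminals of type 3.* The leg of $t$ costs at most $L_t/(\varepsilon y_t)$ and is used only if $t$ survives. The contribution is at most $\sum_tL_t/\varepsilon=O(B)$.

4. *The rest of the connections of type 3.* Consider a spider $K$ whose head and target have the same value $y$. It is used in this way only if it is open and the successor it prescribes survives. It is open with probability at most $az_K/y$, and each possible successor survives, independently of the variables of $K$, with probability at most $y$. The center and the leg of the head cost at most $(1+\varepsilon)c(v_K)$. With probability $\varepsilon$ we also need the extension, of cost at most $5c(v_K)$. The contribution is at most
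$$a(1+6\varepsilon)\sum_Kz_K\,c(v_K)\ \le\ a(1+6\varepsilon)(1+4\varepsilon)B_1 .$$

Altogether,
$$\mathbb E\,c(T)\le(1+\varepsilon)(1+4\varepsilon)^2(1+6\varepsilon)\,B\ln\ln n+O(B).$$
For small $\varepsilon$ and large $n$ this is at most $(1+\gamma)B\ln\ln n$. □

## 3 Algorithms for MaxCT and MLCT

In this section $\delta\le1/10$ is small in terms of $\gamma$, the number $1/\delta$ is an integer, $\alpha=(1+\delta)\ln\ln n$, and $n$ is large.

**Corollary 3.1** *Let $c(r)=0$ and $B>0$, and let $P$ be the largest profit of a tree of cost at most $B$ that contains $r$. In polynomial time one can sample a tree $T\ni r$ with $\mathbb E\,c(T)\le\alpha B$ and $\mathbb E\,p(T)\ge(1-\delta)P$. Moreover, every node of $T$ has a path to $r$ in $G$ of cost at most $B$.*

**Proof:** Delete the nodes that have no such path. Every remaining node has profit at most $P$. By linear programming, find a fractional tree with $c(x)\le B$ and $\sum_vp(v)y_v\ge P$. The nodes with $y_v<n^{-2}$ contribute at most $P/n$ to this sum. Apply Theorem 2.1 with $\delta/2$ in place of $\gamma$. □

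### 3.1 Proof of Theorem 1.2

We trim a tree that exceeds the budget, as in [13, 17, 1]. To avoid losing a constant factor, we first pass to a small part of the optimum.

The *length* $\mathsf{len}(T)$ of a rooted tree is its cost without its top node. Equivalently, the cost of each node is assigned to the edge above it.

**Lemma 3.2** *For $\Delta>0$, the nodes of a rooted tree $T$ can be covered, in polynomial time, by at most $1+2\,\mathsf{len}(T)/\Delta$ edge-disjoint subtrees of length at most $\Delta$.*

**Proof:** Delete the edges longer than $\Delta/2$. While some remaining tree is longer than $\Delta$, take in it a lowest node $u$ whose subtree is longer than $\Delta/2$. Each branch at $u$ has length at most $\Delta$. So one branch, or a union of branches, has length between $\Delta/2$ and $\Delta$. Split it off, keeping a copy of $u$ on both sides. Each deletion or split adds one tree and uses up length at least $\Delta/2$. □

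Let $T^*$ be an optimal tree. Guess its most expensive node $v^*$, delete all nodes more expensive than $v^*$, and put $C_0=C-c(v^*)$. Now every rooted tree of length at most $C_0$ is feasible, and every node has profit at most $\mathsf{opt}$. If $C_0=0$, the nodes reachable from $v^*$ at no further cost give an optimal solution. So assume that $C_0>0$.

Root $T^*$ at $v^*$ and apply Lemma 3.2 with $\Delta=\delta^2C_0$. This gives at most $3/\delta^2$ subtrees $T_i$. Let $B^{(i)}$ be the least positive multiple of $\delta^3C_0$ that is at least $\mathsf{len}(T_i)$. Then $\sum_iB^{(i)}\le(1+3\delta)C_0$. So for some $i$, the number $B=B^{(i)}$ satisfies
$$\delta^3C_0\le B\le\delta^2C_0,\qquad p(T_i)\ge\frac{B}{(1+3\delta)C_0}\,\mathsf{opt}.$$
Guess $B$ and the top node $r$ of $T_i$. Sample $T$ by Corollary 3.1, treating $c(r)$ as zero.

Root $T$ at $r$ and apply Lemma 3.2 with $\Delta=\delta C_0$. Join the top of each part to $r$ by a path of cost at most $B$. Not counting $r$, each part now costs at most $2\delta C_0$, and the costs of the parts sum to at most $(1+2\delta)\,\mathsf{len}(T)+\delta^2C_0$.

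Pack the parts greedily into bins of capacity $C_0$. All bins but the last are filled to at least $(1-2\delta)C_0$, so their number is at most
$$\nu(T)=2+(1+5\delta)\,\mathsf{len}(T)/C_0 .$$
Each bin spans a feasible tree. Return the best one; its profit is at least $p(T)/\nu(T)$.

Once $\alpha\ge2/\delta^4$, we have $\mathbb E\,\nu(T)\le(1+6\delta)\alpha B/C_0$. Therefore
$$R:=\frac{\mathbb E\,p(T)}{\mathbb E\,\nu(T)}\ \ge\ \frac{(1-\delta)\,\mathsf{opt}}{(1+3\delta)(1+6\delta)\,\alpha}.$$
Let $q$ be the probability that $p(T)\ge(1-\delta)R\,\nu(T)$. Since $p(T)\le n\cdot\mathsf{opt}$,
$$\mathbb E\,p(T)\le(1-\delta)\,\mathbb E\,p(T)+qn\cdot\mathsf{opt}.$$
As $\mathbb E\,p(T)\ge\delta^3\mathsf{opt}/2$, we get $q\ge\delta^4/(2n)$. Repeat the sampling $2n/\delta^4$ times for every guess, and keep the best tree. With probability at least $1/2$ its profit is at least $(1-\delta)R$. □

### 3.2 Proof of Theorem 1.3

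We use geometric budgets with a random offset, as in [9]. Begin the order with all nodes reachable from $r$ at zero cost. If nodes remain, let $c_0$ be the least positive cost, draw $\xi$ uniformly from $[0,1)$, and put $b_i=c_0e^{i-\xi}$.

In round $i=0,1,\dots$ set the profits of the listed nodes to zero, and sample $T_i$ by Corollary 3.1 with budget $b_i$. Append the new nodes of $T_i$ in breadth-first order. In the first round with $b_i\ge c(V)$, use a spanning tree instead and finish. The number of rounds is polynomial in the input size.

Fix $\xi$. Let $U_i$ be the profit not listed after round $i$, where $U_{-1}$ refers to the start. Our objective value is at most $\sum_ic(T_i)\,U_{i-1}$. Its expectation is at most $\alpha S$, where
$$S=\sum_{i\ge0}b_i\,\mathbb E\,U_{i-1}.$$

Let $\tau_v$ be the cost of the prefix ending at $v$ in an optimal order. Let $U_i^*$ be the total profit of the nodes with $\tau_v>b_i$. Then $U_{-1}\le U^*_{-1}$. In round $i$, a prefix of the optimal order has cost at most $b_i$ and remaining profit at least $U_{i-1}-U_i^*$. Hence
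$$\mathbb E\,U_i\le U_i^*+\delta\,\mathbb E\,U_{i-1},\qquad\text{and so}\qquad(1-e\delta)S\le\sum_{i\ge0}b_i\,U^*_{i-1}.$$

A node $v$ with $\tau_v>0$ contributes at most $p(v)\,\frac e{e-1}\,b_{i(v)}$ to the last sum, where $b_{i(v)}$ is the first budget that is at least $\tau_v$. The other nodes contribute nothing. Over the choice of $\xi$, the number $\ln(b_{i(v)}/\tau_v)$ is uniform in $[0,1)$, so $\mathbb E\,b_{i(v)}=(e-1)\tau_v$.

The expected objective value is therefore at most $e\alpha\cdot\mathsf{opt}/(1-e\delta)$. By Markov's inequality, the best of $O(1/\delta)$ runs is within a factor $1+\delta$ of this bound with probability at least $1/2$. Computing $\xi$ and the budgets to finite precision loses at most another factor $1+\delta$. □

## 4 A lower bound for MaxCT and MLCT

We prove Theorem 1.1. The graph is the one of [17]. To get the sharp constant we charge the cost of a tree to the terminals it reaches, and we call the assumed algorithm repeatedly on shrinking Set-Cover instances. Iterating partial covers in this way is standard; see [5].

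### 4.1 The set-cover problem

**Theorem 4.1 (Dinur and Steurer [4])** *For every $\varepsilon>0$, it is NP-hard to approximate Set-Cover within $(1-\varepsilon)\ln m_0$ on instances with $m_0$ elements and polynomially many sets.*

Put $\varepsilon=\gamma/6$. Take an instance with $m_0$ elements and $s\le m_0^{O(1)}$ sets, where $m_0$ is large. By trying all values, we may assume that its optimum $D$ is known. Put
$$h=\lceil(\ln m_0)^{1/\varepsilon}\rceil,\qquad\beta=(1-2\varepsilon)\ln h .$$
Suppose that $m$ elements are still uncovered. Call a family of sets *good* if it has at most $\beta D$ members and leaves at most $h^{-(1-\varepsilon)}m$ of these elements uncovered.

**Lemma 4.2** *If for every $m\geq2$ and every set of $m$ uncovered elements a good family can be found in randomized time quasi-polynomial in $m_0$, then* $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$.

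**Proof:** Goodness is easy to check, so the success probability can be amplified. After at most $1+\ln m_0/((1-\varepsilon)\ln h)$ good families, at most one element is left. We thus cover all elements with at most
$$D\Big(\frac{1-2\varepsilon}{1-\varepsilon}\ln m_0+\ln h+1\Big)\ \le\ (1-\varepsilon/2)\,D\ln m_0$$
sets. Now apply Theorem 4.1. □

### 4.2 The reduction

A *gadget* has a root, $s$ set nodes adjacent to the root, and one element node for each of the $m$ uncovered elements. An element node is adjacent to the sets that contain the element.

There is one gadget of level 1, with root $r$. For $i<h$, each element node of a gadget of level $i$ is the root of its own gadget of level $i+1$. The $N=m^h$ element nodes of level $h$ are the *terminals*. They have profit 1, and all other profits are 0.

A gadget of level $i$ lies above $m^{h-i+1}$ terminals. Each of its set nodes costs $m^{h-i+1}/(hD)$. All other costs are 0, and the budget is $C=N$.

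Finally, attach leaves of zero cost and profit to $r$ until $n=(s+m_0)^{h+1}$. The size is quasi-polynomial in $m_0$, and
$$\ln\ln n\le\ln h+\ln\ln m_0+O(1)\le(1+2\varepsilon)\ln h.\tag{6}$$

### 4.3 Analysis

Below, $o(1)$ refers to $m_0\to\infty$. Note that $N\ge2^h$.

**Lemma 4.3** *The* MaxCT *optimum is $N$, and the* MLCT *optimum is at most $(1+o(1))N^2/2$.*

**Proof:** Use a cover by at most $D$ sets in every gadget. This reaches all terminals, and each level costs at most $N/h$.

For MLCT, visit the gadgets in depth-first order, and buy the cover of a gadget on entering it. When the $j$-th terminal is reached, we have entered $\lceil j/m^{h-i+1}\rceil$ gadgets of level $i$. The cost so far is at most $\sum_i(j+m^{h-i+1})/h\le j+2N/h$. Sum over $j$. □

A connected subgraph $T\ni r$ *reveals* a good family if its set nodes in some gadget form one. Put $\eta=\exp(-\varepsilon h^{\varepsilon})$.

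**Lemma 4.4** *If a connected subgraph $T\ni r$ reveals no good family, then $c(T)\ge(1-\varepsilon)\beta\,(p(T)-\eta N)$.*

**Proof:** Call a gadget *cheap* if $T$ contains at most $\beta D$ of its set nodes. Pick a random terminal by descending from $r$ and choosing a uniform element node in each gadget.

In a cheap gadget, with probability more than $h^{-(1-\varepsilon)}$, the chosen element is not covered by the set nodes of $T$ in that gadget. In this event the terminal is not in $T$, since every path from it to $r$ uses a set node of that gadget adjacent to the element. So the probability that the terminal is in $T$ and lies below at least $\varepsilon h$ cheap gadgets is at most
$$\big(1-h^{-(1-\varepsilon)}\big)^{\varepsilon h}\le\eta .$$

Split the cost of each set node of $T$ equally among the terminals below its gadget. Each share is $1/(hD)$. At least $p(T)-\eta N$ terminals lie below at least $(1-\varepsilon)h$ gadgets that are not cheap. Each of these terminals receives at least $(1-\varepsilon)\beta$. □

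**Proof of Theorem 1.1:** By Lemma 4.2, it is enough to show that a successful run of either algorithm reveals a good family.

For MaxCT, let $T$ be the returned tree, and put $M=\max\{c(T),N\}$. Since $\mathsf{opt}=C=N$, the assumed guarantee and (6) give
$$p(T)\ge\frac{M}{(1-\gamma)\ln\ln n}\ge\frac{M}{(1-4\varepsilon)\ln h}.$$
Join $T$ to $r$ by a path with at most one set node per level. This adds at most $2N/h$ to the cost. If the result reveals no good family, then Lemma 4.4 gives
$$p(T)\le\eta N+\frac{M+2N/h}{(1-\varepsilon)\beta}\le\frac{(1+o(1))M}{(1-3\varepsilon)\ln h},$$
a contradiction.

For MLCT, examine all prefixes of the returned order. If none reveals a good family, then by Lemma 4.4 the prefix ending at the $j$-th terminal costs at least $(1-\varepsilon)\beta(j-\eta N)$. Sum over $j$ and compare with Lemma 4.3. The ratio is at least $(1-3\varepsilon-o(1))\ln h$, which exceeds $(1-\gamma)\ln\ln n$ by (6). □

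## 5 Leaves in highly connected graphs

We prove Theorem 1.4. In both parts we fix a constant $0<\gamma<1$, which may then tend to zero slowly with $n$.

**Proof of (i):** Assume that $w(V)>0$, and let $r$ be a lightest node. Put each node into a set $S$ independently with probability $\ln(1/\gamma)/k$. On $S\cup\{r\}$ set $c=0$ and $x=y=1$. On all other nodes set $c=w$, $x=1/k$ and $y=0$.

By Menger's theorem, every node other than $r$ has $k$ internally disjoint paths to $r$. So $(x,y)$ is a fractional tree that satisfies the assumptions of Theorem 2.1 with $B=w(V)/k$. The resulting tree $T$ has
$$\mathbb E\,w(T)\le\Big(\frac1n+\frac{\ln(1/\gamma)+(1+\gamma)\ln\ln n}{k}\Big)w(V)=o(w(V)).$$
Every node has a neighbor in $S$ with probability at least $1-\gamma$. Given $S$, such a neighbor is in $T$ with probability at least $1-\gamma$. Attach to $T$, as leaves, all nodes outside $T$ that have a neighbor in $T$. Their expected weight is at least $(1-2\gamma-o(1))\,w(V)$. □

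**Proof of (ii):** Let $s=\lceil2k/\gamma\rceil$, $m=\binom sk$, and $h=\lfloor\ln n/(2\ln m)\rfloor$. Since $\ln m\le s=o(\ln\ln n)$, we have $h=(\ln n)^{1-o(1)}$.

A *door* is a set of $k$ nodes of weight zero. A gadget has an entrance door and $s$ set nodes, completely joined to each other. For each $k$-subset of its set nodes it also has an exit door, completely joined to that subset. Nest the gadgets to $h$ levels, using each exit door above the last level as the entrance of a new gadget. A set node of level $i$ has weight $1/(hsm^{i-1})$, so the total weight is 1.

For large $n$ there are fewer than $n$ nodes. Enlarge the top door until there are exactly $n$. After deleting fewer than $k$ nodes, every door and every $k$-subset retains a node. Hence the graph is $k$-connected.

Consider any subtree. If it has at most two nodes, it weighs $o(1)$. Otherwise join its inner nodes to the top door by a path with at most one set node per level. Let $I$ be the resulting connected set, and let $L$ be the set of leaves outside $I$. Every node of $L$ has a neighbor in $I$, and the leaves inside $I$ weigh at most $2/h$.

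Call a gadget *leafy* if at least $\gamma s$ of its set nodes are in $L$. Descend from the top through uniformly random exit doors. In a leafy gadget, the chosen $k$-subset lies in $L$ with probability at least
$$\Big(\frac{\gamma s-k}{s}\Big)^k\ge(\gamma/2)^k .$$
In this event $I$ has no node in the chosen door or below it, so no later gadget is leafy. Thus the expected number of leafy gadgets on the descent is at most $(2/\gamma)^k=(\ln n)^{o(1)}$.

The weight $w(L)$ is the expected average, over the $h$ gadgets of the descent, of the fraction of set nodes that lie in $L$. Therefore
$$w(L)\le\gamma+(2/\gamma)^k/h=\gamma+o(1).\qquad\square$$

## 6 Open problems

1. The leading constant for MLCT lies between 1 (under the assumption of Theorem 1.1) and $e$. Is it 1?
2. What is the second-order term in the approximability of MaxCT?
3. What fraction of the weight can be guaranteed on the leaves when $k/\ln\ln n$ tends to a positive constant?

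## References

[1] M. Bateni, M. Hajiaghayi, and V. Liaghat. Improved approximation algorithms for (budgeted) node-weighted Steiner problems. In *Proc. ICALP*, 2013. arXiv:1304.7530.

[2] R. Carr and S. Vempala. Randomized metarounding. *Random Structures and Algorithms*, 20(3):343–352, 2002.

[3] K. Censor-Hillel, M. Ghaffari, and F. Kuhn. A new perspective on vertex connectivity. In *Proc. SODA*, 2014.

[4] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proc. STOC*, 2014.

[5] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 45:634–652, 1998.

[6] U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 40:219–234, 2004.

[7] R. Gandhi, M. Hajiaghayi, G. Kortsarz, M. Purohit, and K. Sarpatwar. On maximum leaf trees and connections to connected maximum cut problems. *Information Processing Letters*, 129:31–34, 2018.

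[8] N. Garg, G. Konjevod, and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *J. Algorithms*, 37(1):66–84, 2000.

[9] M. X. Goemans and J. Kleinberg. An improved approximation ratio for the minimum latency problem. *Mathematical Programming*, 82:111–124, 1998.

[10] M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.*, 24(2):296–317, 1995.

[11] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38:293–306, 1985.

[12] S. M. Griesbach, F. Hommelsheim, M. Klimm, and K. Schewior. Improved approximation algorithms for the expanding search problem. arXiv:2301.03638, 2023.

[13] S. Guha, A. Moss, J. Naor, and B. Schieber. Efficient recovery from power outage. In *Proc. STOC*, 1999.

[14] P. Klein and R. Ravi. A nearly best-possible approximation algorithm for node-weighted Steiner trees. *J. Algorithms*, 19(1):104–115, 1995.

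[15] D. J. Kleitman and D. B. West. Spanning trees with many leaves. *SIAM J. Discrete Math.*, 4(1):99–106, 1991.

[16] J. Könemann, S. Sadeghian, and L. Sanità. An LMP $O(\log n)$-approximation algorithm for node weighted prize collecting Steiner tree. In *Proc. FOCS*, 2013. arXiv:1302.2127.

[17] G. Kortsarz and Z. Nutov. Approximating some network design problems with node costs. Manuscript (statements are cited from this version); journal version in *Theoretical Computer Science*, 412, 2011.

[18] J.-H. Lin and J. S. Vitter. $\varepsilon$-approximations with minimum packing constraint violation. In *Proc. STOC*, 1992.

[19] A. Moss and Y. Rabani. Approximation algorithms for constrained node weighted Steiner tree problems. In *Proc. STOC*, 2001.

[20] D. P. Williamson, M. X. Goemans, M. Mihail, and V. V. Vazirani. A primal-dual approximation algorithm for generalized Steiner network problems. *Combinatorica*, 15:435–454, 1995.
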